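# Sharp growth conditions in the central limit theorem for Hadamard sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

The sketching central limit theorem says that a Hadamard or Clarkson–Woodruff sketch of a fixed dataset is asymptotically matrix normal when the largest leverage score $\ell$ tends to zero. It holds the sketch size $k$ and the number of variables $d$ fixed. We study how fast they can grow, measuring the error uniformly over convex sets. For the Hadamard sketch with $d$ at least logarithmic in $k$, the theorem holds for all datasets if and only if $k^2d\ell/\log(kd)\to0$. For fixed $d$ it holds, even conditionally on the random signs, for $k$ up to about $\ell^{-\min(1,4/d)}$. This exponent is optimal for the conditional statement in every dimension. Normality persists up to sketches of nearly full size precisely when $d\le4$.

## 1 Introduction

Sketching replaces an $n\times d$ data matrix $A$ by the $k\times d$ matrix $SA$, where $S$ is random. If $S$ has independent $N(0,1/k)$ entries, then $SA\sim MN(0,I_k,A^{\mathsf T}A/k)$, and normal theory applies exactly. Faster projections are preferred in practice. Ahfock, Astle and Richardson (2021; Theorem 3 of the arXiv version) showed that the Hadamard and Clarkson–Woodruff sketches have the same law in the limit, provided that $k$ and $d$ are fixed and the leverage scores vanish.

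In applications $k$ and $d$ are large, so it matters how far the approximation extends. The Clarkson–Woodruff sketch is a sum of independent matrices, and general Berry–Esseen theory applies to it. The summands of the Hadamard sketch are only pairwise independent, and this sketch is our main subject.

The answer is simplest when all leverage scores are $O(d/n)$. With many variables, the Hadamard sketch is asymptotically normal when $kd=o\{(n\log n)^{1/2}\}$, and this condition cannot be weakened. With at most four variables, it is asymptotically normal for $k\le n^{1-\tau}$, for any $\tau>0$. That last statement is false for five or more variables.

Section 2 sets out notation and earlier work. Section 3 states the results, and Section 4 discusses what remains open. Proofs are in the Supplementary Information.

## 2 Background and related work

### 2.1 Preliminaries

The dataset $A$ is deterministic and has rank $d$. Let $U$ be its matrix of left singular vectors, with rows $u_i^{\mathsf T}$. Let $\ell\le1$ be an upper bound on the leverage scores $\|u_i\|^2$. A sequence of datasets is *balanced* if $\ell=O(d/n)$.

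The Hadamard sketch is $S=k^{-1/2}\Phi HD$. Here $D$ is diagonal with independent random signs $\varepsilon_i$, $H$ is a Hadamard matrix, and $\Phi$ samples $k$ rows uniformly with replacement. The Clarkson–Woodruff sketch adds each observation, with a random sign, to a uniformly chosen row of the output.

Put $N=kd$, and regard the whitened sketch $W=k^{1/2}SU$ as a vector in $\mathbb R^N$. In any dimension, $G$ denotes a standard normal vector and $\gamma$ its law. Define
$$\mathsf d(X,Y)=\sup_{K\text{ convex}}|P(X\in K)-P(Y\in K)|.$$
This distance is invariant under invertible linear maps. Hence $\mathsf d(W,G)$ is also the distance between $SA$ and a Gaussian sketch of $A$. It controls, for example, the distribution of every norm of $SA$. For fixed $k$ and $d$, $\mathsf d(W,G)\to0$ implies convergence in distribution.

Write $\Delta_H$ and $\Delta_{CW}$ for $\mathsf d(W,G)$ under the two sketches. Write $\Delta_{H|D}$ for the Hadamard distance computed conditionally on $D$, so that $\Delta_H\le E\Delta_{H|D}$. Finally, let $\Delta_H^*(k,d,\ell)$ be the supremum of $\Delta_H$ over all datasets with leverage scores at most $\ell$, where $n$ is any power of two and $H_{ai}=(-1)^{a\cdot i}$ is the usual Sylvester matrix. Statements not involving $\Delta_H^*$ hold for every Hadamard matrix.

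### 2.2 Existing normal approximations

Wang, Zhang and Dobriban (2024) let $k\to\infty$ with $d$ fixed, and prove normality of quadratic forms and estimators. Dereziński (2023) compares certain sketches with sub-Gaussian designs. Ben-Basat et al. (2026) and Zilca and Mendelson (2026) give Berry–Esseen bounds for one coordinate of an iterated Hadamard transform. These results do not give normality of the whole sketched matrix.

The closest general result is due to Zhilova (2026), improving on Fang and Koike (2024). For independent centred vectors with total covariance $I$, she proves
$$\mathsf d\Big(\sum_iX_i,G\Big)\le16.88\Big(\sum_iE\|X_i\|^4\Big)^{1/2}.$$
This gives the sufficient condition $k^2d\ell\to0$ for the Clarkson–Woodruff sketch. Conditioning on $\Phi$ leads to the same condition for the Hadamard sketch. For balanced data it reads $kd=o(n^{1/2})$, which is the widest range we know how to obtain from the literature.

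Our proofs borrow several ideas. Zhilova also combines convexity with couplings of sign sums. Applying the Brascamp–Lieb inequality to a product of characteristic functions goes back to Ball (1989). The Hermite formula for the $\chi^2$ divergence is used by Bobkov, Chistyakov and Götze (2019), and second moment bounds for mixtures are standard (Ingster and Suslina, 2003). We also use Lindeberg's replacement method, and an induction over rows in the spirit of Maurey (1991).

## 3 Asymptotics

### 3.1 A growing number of variables

The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise.

**Theorem 1.** *Let $\theta=k^2d\ell/\log(2kd)$.*

*(i) For all $n,k,d$ and every dataset,*
$$\Delta_H\le C\{\theta+\theta^{1/8}(kd)^{-1/32}\}.$$

*(ii) If $k\ge2$ and $d\ge C\log(2kd)$, then*
$$\Delta_H^*(k,d,\ell)\ge c\min(1,\theta)-1/(kd).$$
*Along any sequence in this range, $\Delta_H^*\to0$ if and only if $\theta\to0$.*

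For fixed $k$ and $d$, the condition $\theta\to0$ is the assumption of Ahfock et al. Given $\Phi$, the covariance of $W$ has squared Frobenius distance of order up to $k^2d\ell$ from the identity. The theorem allows this distance to diverge, because averaging over $\Phi$ hides where the discrepancy lies. The datasets used in (ii) are balanced, so failure does occur with $kd$ of order $(n\log n)^{1/2}$.

### 3.2 A fixed number of variables

With few variables much larger sketches are normal, and the signs can be held fixed. This covers the practice of computing $HDA$ once and subsampling it repeatedly.

**Theorem 2.** *Fix $d$ and $0<\tau<1$, put $\alpha=\min(1,4/d)$, and let $n\to\infty$ along any sequence of datasets.*

*(i) If $\ell\to0$ and $k\le\ell^{-\alpha+\tau}$, then $\Delta_{H|D}\to0$ in probability, and hence $\Delta_H\to0$.*

*(ii) If $k\ge n^{\alpha+\tau}$, then $\Delta_{H|D}\to1$ in probability. If in addition $d\le4$, then $\Delta_H\to1$.*

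*(iii) If $d\ge5$ and $n^{(2d+4)/(3d)+\tau}\le k\le n$, then $\Delta_H\to1$.*

For every balanced sequence, $\alpha$ is therefore the exact exponent for the conditional theorem. It is also exact for the unconditional theorem when $d\le4$. Since $(2d+4)/(3d)<1$ for $d\ge5$, four is the critical dimension in both cases. The same dimension is critical for the entropy integral of bounded convex functions (Bronshtein, 1976).

### 3.3 Comparison with the Clarkson–Woodruff sketch

A lemma needed for Theorem 1 also allows the two sketches to be compared.

**Proposition 3.** *For every dataset, $\Delta_{CW}\le C\{k^3d\ell^2\log^2(e/\ell)\}^{1/4}$. For balanced data with $d$ fixed, $k\le n$ and $k/n^{2/3}\to\infty$, we have $\Delta_{CW}\to1$.*

On balanced data with $d\le5$, the Hadamard sketch thus remains normal at sizes where the Clarkson–Woodruff sketch does not. With many variables the worst case ranking is reversed, as the Clarkson–Woodruff sketch allows $kd=o\{(n/\log n)^{2/3}\}$.

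## 4 Discussion

Theorem 1 and Proposition 3 contain the sketching central limit theorem and give it finite sample error bounds. For the Hadamard sketch, the unconditional threshold remains undetermined when $5\le d<C\log(2kd)$. For fixed $d\ge5$ and balanced data, our results place its exponent between $\max(1/2,4/d)$ and $(2d+4)/(3d)$.

The results concern convex events for the whole sketch. Coverage of a $t$ interval is not such an event, and a particular estimator may be approximately normal when the whole sketch is not.

# Supplementary Information

## A Standard results

**(F1)** (Ball, 1993.) For closed convex $K\subset\mathbb R^N$, let $K^x$ be its $x$-neighbourhood and $K^{-x}$ the set of centres of balls of radius $x$ contained in $K$. Then $\gamma(K^x\setminus K)$ and $\gamma(K\setminus K^{-x})$ are at most $\Gamma x$, where $\Gamma=4N^{1/4}$. In particular, closed sets suffice in computing $\mathsf d(\cdot,G)$.

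**(F2)** (Geometric Brascamp–Lieb inequality; see Barthe, 1998.) If orthogonal projections $P_i$ and weights $c_i>0$ satisfy $\sum c_iP_i\preceq I$, then $E\prod f_i(P_iG)^{c_i}\le\prod\{Ef_i(P_iG)\}^{c_i}$ for $f_i\ge0$.

**(F3)** (Tropp, 2012.) If independent matrices satisfy $0\preceq X_i\preceq bI_N$ and $\sum EX_i=qI$, then $P(\|\sum X_i-qI\|>q/2)\le2Ne^{-q/(10b)}$.

**(F4)** (Pinelis, 1994.) If independent centred Euclidean vectors satisfy $\|X_i\|\le b$ and $\sum E\|X_i\|^2\le v$, then $P(\|\sum X_i\|>x)\le2e^{-x^2/(2v+bx)}$.

**(F5)** (Prékopa, 1973.) Marginals of log-concave functions are log-concave.

Let $L_M$ be the density of $N(0,I+M)$ relative to $\gamma$. If $\|M\|,\|M'\|\le1/2$, Gaussian integration and the series for the logarithm give
$$\int L_ML_{M'}\,d\gamma=\det(I-MM')^{-1/2}\le\exp\{\tfrac12\operatorname{tr}(MM')+\|MM'\|_F^2\}.\tag{S.1}$$

## B Sums with random signs

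**Lemma 1.** *If $\sum v_iv_i^{\mathsf T}=I_N$, $\|v_i\|^2\le b\le1$ and $X=\sum\varepsilon_iv_i$, then $\mathsf d(X,G)\le CN^{1/4}\{b\log(e/b)\}^{1/2}$.*

*Proof.* Put $q=C_0b\log(e/b)$ with $C_0$ large. We may assume that $Nq^2$ is small and that all $v_i\ne0$. For $a\in\{1,2\}$, let the $\zeta_i$ be independent, each a random sign with probability $1-q$ and uniform on $[-a,a]$ otherwise. Their variance is $\sigma^2=1+O(q)$. Put $Y_a=\sum\zeta_iv_i$.

*Step 1: $\mathsf d(Y_a,G)\le C\Gamma q^{1/2}$.* Let $t=b^4$ and $Y=(1-t)^{1/2}Y_a/\sigma+t^{1/2}G$, with $G$ independent. Let $m(u)=Ee^{u\zeta_1/\sigma}$, and let $z\in\mathbb C^N$ have independent circular normal coordinates with $E|z_1|^2=1-t$. The generating function of the Hermite polynomials gives
$$\prod_im(v_i^{\mathsf T}z)e^{-(v_i^{\mathsf T}z)^2/2}=\sum_\nu E\{\mathrm{He}_\nu(Y_a/\sigma)\}\,z^\nu/\nu!.$$
The monomials are orthogonal, with $E|z^\nu|^2=\nu!(1-t)^{|\nu|}$. Also $E\,\mathrm{He}_\nu(Y)=(1-t)^{|\nu|/2}E\,\mathrm{He}_\nu(Y_a/\sigma)$. By Parseval's identity, the mean squared modulus of the display is $1+\chi^2(Y\,\|\,G)$. Apply (F2) to the planes $\mathbb Cv_i$, with weights $b_i=\|v_i\|^2$:
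$$1+\chi^2(Y\,\|\,G)\le\prod_iJ(b_i)^{b_i},\qquad J(s)=E\big|m(s^{1/2}z_1)e^{-sz_1^2/2}\big|^{2/s}.$$

Fix $s\le b$ and a small absolute $u_0$. On the disc $s|w|^2\le u_0^2$, the function $h(w)=s^{-1}\log m(s^{1/2}w)-w^2/2$ is analytic, and $|h|\le Cs|w|^4\le|w|^2/8$. Write $|e^h|^2=1+2\operatorname{Re}(e^h-1)+|e^h-1|^2$. The middle term averages to zero on circles, so the disc contributes at most $1+Cs^2$ to $J(s)$.

The function $|\sinh(au)/(au)|e^{-0.7(\operatorname{Re}u)^2}$ is below one for $u\ne0$ and vanishes at infinity. Also $|\cosh u|\le e^{0.7(\operatorname{Re}u)^2}$. Hence $|m(u)|\le(1-cq)e^{0.75(\operatorname{Re}u)^2}$ for $|u|\ge u_0$. The rest of the plane therefore contributes at most
$$Ce^{-2cq/b}\iint e^{-x^2/2-ty^2}\,dx\,dy\le Cb^2.$$

As $\sum b_i=N$, the total variation distance between $Y$ and $G$ is at most $CbN^{1/2}$. By (F1) and Markov's inequality, removing $t^{1/2}G$ costs at most $\Gamma b^{1/2}+Nb^3$ in $\mathsf d$. Rescaling a normal vector by $1+O(q)$ costs $CqN^{1/2}$. This proves Step 1.

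*Step 2: upper bound.* Let $K$ be closed and convex, and put $\rho(y)=\operatorname{dist}(y,K)$. Take $a=1$ and, given $\zeta$, draw independent signs $\varepsilon_i$ with means $\zeta_i$. Unconditionally these are independent fair signs. The conditional second moment matrix of $X-Y_1$ is $\sum(1-\zeta_i^2)v_iv_i^{\mathsf T}$. By (F3) it is at most $qI$, outside an event of probability at most $b$.

If $X\in K$, then $X-Y_1$ has a component of size at least $\rho(Y_1)$ in the direction from $Y_1$ to its nearest point of $K$. Chebyshev's inequality and (F1) give
$$P(X\in K)\le b+\int_{\sqrt q}^\infty P\{\rho(Y_1)\le x\}\frac{2q}{x^3}\,dx\le\gamma(K)+C\Gamma q^{1/2}.$$

*Step 3: lower bound.* Obtain the variables with $a=2$ by adding to each $\varepsilon_i$, with probability $q$, a uniform variable on $[-1,1]$. Given the signs, $Y_2-X$ has second moment matrix $qI/3$. Put $x_0=2q^{1/2}$ and $\Delta=\mathsf d(X,G)$. The same argument gives
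$$P(X\notin K,\ Y_2\in K^{-x_0})\le E\frac{q\,1_{\rho(X)>0}}{\{\rho(X)+x_0\}^2}\le\int_0^\infty\frac{2q(\Gamma x+2\Delta)}{(x+x_0)^3}\,dx=\frac{\Gamma q^{1/2}+\Delta}2.$$
Thus $\gamma(K)-P(X\in K)\le C\Gamma q^{1/2}+\Delta/2$. Combining this with Step 2 and taking the supremum over $K$ completes the proof. ∎

## C Proof of Theorem 1(i) (upper bound)

Put $b=k\ell$, $L=\log(2N)$ and $s=Nb=\theta L$. We may assume that $\theta$ is small, and then so is $b\le\theta$. Let $m_i$ be column $i$ of $\Phi H$, with entries $m_{ji}$. Then $W=\sum\varepsilon_iv_i$, where $v_i=m_i\otimes u_i$ and $\|v_i\|^2\le b$.

Given $\Phi$, the covariance of $W$ is $I+M$. The diagonal blocks of $M$ vanish, and its other blocks are $\sum_im_{ji}m_{j'i}u_iu_i^{\mathsf T}$. A prime on a random object denotes an independent copy.

*Step 1: moments.* We claim that
$$E\|M\|_F^2\le s,\quad EM^2\preceq2bI,\quad E\|MM'\|_F^2\le2Nb^2,\quad E\{\operatorname{tr}(MM')\}^2\le3Nb^2.\tag{S.2}$$
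For each $j$ the variables $m_{ji}$ are orthonormal in $L^2$, so $\sum_i(Em_{ji})^2\le1$ by Bessel's inequality. The diagonal blocks of $EM^2$ equal $(k-1)\sum\|u_i\|^2u_iu_i^{\mathsf T}$. The other blocks equal $(k-2)\sum(Em_{1i})^2\|u_i\|^2u_iu_i^{\mathsf T}$. Hence $\|EM^2\|\le k\ell+k^2\ell^2$, and the first three bounds follow.

For the last bound, write $\operatorname{tr}(MM')=\sum_{j\ne j'}Z_{jj'}$, where
$$Z_{jj'}=\sum_{i,i'}(u_i^{\mathsf T}u_{i'})^2\xi_j^{ii'}\xi_{j'}^{ii'},\qquad\xi_j^{ii'}=m_{ji}m'_{ji'}.$$
For each $j$ the $\xi_j^{ii'}$ are orthonormal. Therefore $EZ_{jj'}^2=\sum(u_i^{\mathsf T}u_{i'})^4\le d\ell^2$, and $E[\{E(Z_{jj'}\mid\xi_j)\}^2]\le\ell^4$. Terms sharing at most one index thus have expected product at most $\ell^4$. The total is at most $2k^2d\ell^2+k^4\ell^4\le3Nb^2$.

*Step 2: a normal mixture.* Let $\Pi$ project onto the eigenvectors of $M$ with eigenvalues outside $[-1/2,1/2]$. Since $\Pi\preceq4M^2$ and $\Pi(I+M)\preceq6M^2$,
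$$E\Pi\preceq8bI,\qquad E\operatorname{tr}\Pi\le4s,\qquad E\|\Pi W\|^2\le6s.\tag{S.3}$$
Put $T=L/64$ and $\mathcal G=\{\|M\|_F^2\le T\}$, so that $P(\mathcal G^c)\le64\theta$. Let $M_0=1_{\mathcal G}(I-\Pi)M$ and $Y\mid\Phi\sim N(0,I+M_0)$.

On $\mathcal G\cap\mathcal G'$ we have $M_0M_0'=(I-\Pi)MM'(I-\Pi')$, and $\Pi,\Pi'$ have rank at most $4T$. Hence
$$\|M_0M_0'\|_F\le\|MM'\|_F,\qquad|\operatorname{tr}(M_0M_0')|\le|\operatorname{tr}(MM')|+4T^{1/2}\|MM'\|_F.$$
For the pair $M_0,M_0'$, the exponent in (S.1) is at most $T$. Using $e^x-1\le e^T|x|$ for $x\le T$, and then (S.2), we obtain
$$\chi^2(Y\,\|\,G)\le Ce^TL^{1/2}bN^{1/2}\le C\theta N^{-1/4}.\tag{S.4}$$

*Step 3: removing the range of $\Pi$.* Fix a closed convex $K$. Let $B$ be the centred ball of radius $T^{1/2}$ in the range of $\Pi$. Let $K^+$ be the set of $x$ such that $(I-\Pi)x+y\in K$ for some $y\in B$. Define $K^-$ in the same way with "for all $y\in B$".

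Both sets are convex, and membership depends only on $(I-\Pi)x$. When $\|\Pi x\|^2\le T$, we have $1_{K^-}(x)\le1_K(x)\le1_{K^+}(x)$.

On $\mathcal G$, the vectors $(I-\Pi)W$ and $(I-\Pi)Y$ have the same conditional covariance. Its eigenvalues on the range of $I-\Pi$ are at least $1/2$. After whitening, Lemma 1 applies conditionally, with $2b$ in place of $b$. Together with (S.3), this gives
$$|P(W\in K)-P(Y\in K)|\le C\theta+CN^{1/4}b^{1/3}+P(Y\in K^+\setminus K^-).\tag{S.5}$$

*Step 4: the last term.* Take $G$ independent of $\Phi$. By Cauchy–Schwarz and (S.1),
$$P(Y\in K^+\setminus K^-)\le e^{T/2}P(G\in K^+\setminus K^-)^{1/2}.$$
Condition on $\Phi$ and $(I-\Pi)G$. If $G\notin K^-$, the corresponding slice of $K$ omits a point of $B$. It therefore omits a half-space within distance $T^{1/2}$ of the origin, which has normal probability at least $ce^{-T}$. Thus
$$P(G\in K^+\setminus K^-)\le Ce^TP(G\in K^+\setminus K).$$

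For $G\notin K$, let $\nu$ be the unit vector towards its nearest point of $K$. If $G\in K^+\setminus K^x$, then $(T^{1/2}+\|\Pi G\|)\|\Pi\nu\|\ge x$. As $\nu$ is independent of $\Pi$, (F1), (S.3) and Cauchy–Schwarz give
$$P(G\in K^+\setminus K)\le\inf_{x>0}\{\Gamma x+C(Lb)^{1/2}/x\}\le CL^{1/4}(Nb^2)^{1/8}.$$
Now $Nb^2=\theta^2L^2/N$ and $e^T=(2N)^{1/64}$. The last two terms of (S.5) are therefore at most $C\theta^{1/8}N^{-1/32}$. So is the square root of (S.4), and the result follows. ∎

## D Proof of Theorem 1(ii) (lower bound)

Choose a power of two $t\in[C_1L,2C_1L]$, with $C_1$ large. The hypothesis ensures $t\le d$. Put $J=\lfloor d/t\rfloor$, and let $m$ be the least power of two that is at least $\max(1/\ell,J,t)$.

Let $F_0$ be an additive subgroup of order $t$ in the field $\mathbb F_m$. Identify $V=F_0\times\mathbb F_m$ with a binary coordinate space. For distinct $\lambda_1,\dots,\lambda_J\in\mathbb F_m$, the subspaces $\Lambda_g=\{(x,\lambda_gx):x\in F_0\}$ meet pairwise only at zero. Each annihilator $\Lambda_g^\perp$ has $t$ cosets of size $m$.

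Index the observations by $V\times\mathbb F_2^r$, with $r$ minimal such that $2^r>J$. Give each $g\le J$ its own copy of $V$, and let block $g$ of columns consist of the indicators of the cosets of $\Lambda_g^\perp$ in that copy. Any remaining columns indicate disjoint sets of size $m$ in one further copy. All nonzero leverage scores equal $1/m\le\ell$, and $n\le4dm$.

Consider the convex set
$$K=\Big\{w:\ \sum_{l\in\text{block }g}(|w_{jl}|+|w_{j'l}|)^2\le3.6t\ \text{ for all }g\text{ and all }j\ne j'\Big\}.$$
Under $\gamma$ each sum has mean $(2+4/\pi)t<3.3t$, and its square root is $\sqrt2$-Lipschitz. Gaussian concentration gives $\gamma(K^c)\le k^2de^{-ct}\le1/N$.

Say that two sampled rows of $H$ *collide* if the $V$-components of their labels differ by an element of some $\Lambda_g$. Each pair collides with probability at least $J/(2m)$. These events are pairwise independent, because the labels are uniform on a group. The second moment inequality shows that some pair collides with probability at least
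$$c\min(1,k^2J/m)\ge c\min(1,\theta),$$
where we used $k^2J\ell\ge c\theta$ and $k^2J/t\ge cN/L^2\ge c$.

If rows $j,j'$ collide through $\Lambda_g$, then $|W_{jl}|=|W_{j'l}|$ throughout block $g$. Given $\Phi$, these $t$ entries of row $j$ are independent standardised sums of signs. By Chebyshev's inequality, $4\sum_lW_{jl}^2>3.6t$ with probability at least $1-200/t\ge1/2$. This proves the stated lower bound.

Suppose now that $\theta\ge c$ along a subsequence. If $N$ is unbounded there, the lower bound shows that $\Delta_H^*\not\to0$. If $N$ is bounded, then so is $m$, and the hyperplane $\{w_{11}=0\}$ has probability bounded away from zero under the sketch. Sufficiency of $\theta\to0$ is part (i). ∎

## E Proof of Theorem 2(i) (conditional central limit theorem)

Constants may now depend on $d$ and $\tau$. Put $\kappa=\max(d,4)$, so that $\alpha=4/\kappa$. Define $f_a=\sum_iH_{ai}\varepsilon_iu_i$. Given $D$, the rows of $W$ are independent draws from the empirical measure $\mu$ of $f_1,\dots,f_n$. We write $\mu\phi=\int\phi\,d\mu$ and $\psi_h(x)=h^{-d}\psi(x/h)$.

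We first compare smoothed versions of $\mu$ and $\gamma$. We then pass to log-concave test functions, and finally to $k$ rows.

### E.1 Smoothed densities

Let $\psi^0(x)=\exp\{-(1+\|x\|^2)^{1/2}\}$. Call $\psi$ a *kernel* if it and its first four derivatives are bounded in size by a constant multiple of $\psi^0$. The function $\psi^0$ is itself a kernel.

**Lemma 2.** *Let $0<h\le1$, $\bar p=\gamma*\psi_h^0(x)$ and $\sigma^2=\ell h^{-\kappa}/\bar p\le1$. For a kernel $\psi$ and even $q\ge4$,*
$$E\{(\mu-\gamma)*\psi_h(x)\}^q\le C_{q,\psi}(\sigma\bar p)^q.$$

*Proof.* Let $X=(\mu-\gamma)*\psi_h(x)/(\sigma\bar p)$, and define $X_0$ in the same way from $\psi^0$. Regard both as functions of real weights $\zeta_i$ that replace the signs.

First let $\zeta$ be standard normal. Then $f_a$ is an isometric image of $P_a\zeta$, where $P_a$ projects onto the columns of $\operatorname{diag}(H_{a1},\dots,H_{an})U$. Orthogonality of the columns of $H$ gives $\sum_aP_a=n\operatorname{diag}(\|u_i\|^2)\preceq n\ell I$. By (F2),
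$$Ee^{\pm X}\le(Ee^{\pm Z})^{1/\ell},\qquad Z=\ell\{\psi_h(x-G)-\gamma*\psi_h(x)\}/(\sigma\bar p).$$
Here $EZ=0$, $|Z|\le C\sigma$ and $EZ^2\le C\ell$. Thus $Ee^{\pm X}\le C$, and likewise for $X_0$.

Next put $Q=1+|X|+|X_0|$ and $\beta_i=\|u_i\|/h$. Since $\bar p\le C$, we have $\ell h^{-4}\le C\sigma^2$. Hence $\beta_i\le C\sigma$ and $\sum\beta_i^4\le C\sigma^2$. Also $\mu*\psi_h^0(x)\le\bar pQ$. Differentiation and Bessel's inequality for the columns of $H$ give
$$|\partial_i^jX|\le C\beta_i^jQ/\sigma\quad(1\le j\le4),$$
$$\sum_i(\partial_iX)^2\le\frac{\ell}{\sigma^2\bar p^2n}\sum_a\|\nabla\psi_h(x-f_a)\|^2\le Ch^{-2}Q.$$
Consequently $\sum_i(\partial_iX)^4\le C\ell h^{-4}\sigma^{-2}Q^3\le CQ^3$. The same bounds hold for $X_0$.

Moving $\zeta_i$ by $y$ changes $Q$ by a factor of at most $e^{C|y|}$. It changes $\partial_iX$ by at most $Ce^{C|y|}\beta_i^2Q/\sigma$. The chain rule now gives
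$$|\partial_i^4(X^q)(\zeta+ye_i)|\le Ce^{C|y|}R_i(\zeta),\qquad R_i=Q^{q-4}(\partial_iX)^4+Q^q\beta_i^4/\sigma^2,$$
and $\sum_iR_i\le CQ^q$.

Let each $\zeta_i$ independently be a sign with probability $t$ and standard normal otherwise. The derivative of $EX^q$ in $t$ is the sum over $i$ of the effects of switching coordinate $i$ between these two laws. Their first three moments agree. Given the other coordinates, Taylor's theorem bounds the effect by $CR_i$, evaluated at any $\zeta_i\in[-1,1]$. As $P(|\zeta_i|\le1)\ge1/2$, the derivative is at most $C\sum ER_i\le CEQ^q$.

Gronwall's inequality, applied to $E(1+X^q+X_0^q)$, transfers the bound from $t=0$ to $t=1$. ∎

### E.2 Log-concave test functions

Put $\eta=1/\log(1/\ell)$, $\delta=\tau/6$ and $r=\ell^{\alpha-5\delta}$, so that $kr\to0$. Let $B_0$ be the closed centred ball of radius $2\eta^{-1/2}$. We take $\ell$ sufficiently small throughout.

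**Lemma 3.** *With probability tending to one, $(\mu+\gamma)(B_0^c)\le r$, and every log-concave $\phi:\mathbb R^d\to[0,1]$ satisfies*
$$|\mu\phi-\gamma\phi|\le\eta^5,\tag{S.6}$$
$$|\mu\phi-\gamma\phi|\le\eta\operatorname{var}_\gamma(\phi^{1/2})+r\qquad\text{if }\gamma\phi\ge e^{-6}.\tag{S.7}$$

*Proof. Step 1: localisation.* Cover $\mathbb R^d$ by balls $B$ of radius $\eta$ centred on a lattice of spacing $c\eta$. Take a smooth partition of unity $\chi_B$ subordinate to the cover, with $j$th derivatives $O(\eta^{-j})$. Let $p_B$ be the normal density at the centre of $B$. Retain the balls with $p_B\ge\ell^{1-3\delta}$, and let $\chi_0$ be the sum of the other $\chi_B$.

There are at most $\eta^{-C}$ retained balls, all inside $B_0$. On each concentric ball $5B$ the normal density is comparable to $p_B$. Since $Ee^{y^{\mathsf T}f_a}\le e^{\|y\|^2/2}$, we have $Ee^{(1-\eta)\|f_a\|^2/2}\le\eta^{-d/2}$. Hence $E(\mu+\gamma)\chi_0\le C\eta^{-d/2}\ell^{1-3\delta}$. With probability tending to one, $(\mu+\gamma)\chi_0\le r/2$.

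Let $\varphi$ be a smooth radial probability density that is positive exactly on the open unit ball. Let $\tilde\varphi\ge0$ be the compactly supported solution of $\nabla\tilde\varphi(x)=-x\varphi(x)$. Both are kernels. For retained $B$ put $h_B=(\ell^{1-2\delta}/p_B)^{1/\kappa}\le\ell^{\delta/\kappa}$.

With probability tending to one, for all retained $B$, $x\in B$ and $h_B\le h\le4\eta$,
$$|(\mu-\gamma)*\varphi_h(x)|+|(\mu-\gamma)*\tilde\varphi_h(x)|\le p_B(h_B/h)^2.\tag{S.8}$$
Indeed, in Lemma 2 we have $\bar p\asymp p_B$ and $\sigma\le C\ell^\delta(h_B/h)^2$. At a given $(x,h)$, half of the bound in (S.8) is therefore exceeded with probability at most $C_q\ell^{\delta q}$. Both sides are $\ell^{-C}$-Lipschitz in $(x,h)$, and the right side is at least $\ell^C$. A union bound over a net of polynomial size, with $q$ large, proves (S.8).

*Step 2: semiconvex functions.* Suppose that $\psi$ is supported in a retained $B$, that $|\psi|\le1$, and that $\nabla^2\psi\succeq-\eta^{-2}I$ in the distributional sense. We claim that
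$$|(\mu-\gamma)\psi|\le C\omega_B\gamma(B),\qquad\omega_B=\eta^{-3}h_B^2.\tag{S.9}$$
The Laplacian $\lambda=\operatorname{tr}\nabla^2\psi$ is a signed measure of total mass zero, so its total variation is at most $C\eta^{d-2}$. Integration by parts gives $\partial_h(\psi*\varphi_h)=h\,\lambda*\tilde\varphi_h$. Integrating from $h_B$ to $\eta$ and using (S.8),
$$|(\mu-\gamma)(\psi*\varphi_{h_B})|\le Cp_B\eta^{d-2}h_B^2\{1+\log(\eta/h_B)\}\le C\omega_B\gamma(B).$$

The map $h\mapsto\int\psi(x+hz)\varphi(z)\,dz+h^2/(2\eta^2)$ is even and convex. Therefore
$$|\psi*\varphi_{h_B}-\psi|\le|\psi*\varphi_{2h_B}-\psi*\varphi_{h_B}|+C(h_B/\eta)^21_{2B}.$$
By (S.8) with $h=4\eta$, we have $\mu(2B)\le C\gamma(B)$. The derivative formula and (S.8) then bound the integral of the right side against $\mu+\gamma$ by $Cp_B\eta^{d-2}h_B^2$. This proves (S.9). We also record that
$$\max_B\omega_B\le\ell^{\delta/\kappa},\qquad\sum_B\omega_B^2\gamma(B)\le\ell^{\alpha-3\delta}.\tag{S.10}$$

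*Step 3: proof of (S.6).* For convex $K$ and $0<y<1$, sandwich $1_{K^c}$ between smooth increasing cutoffs, at scale $y\eta$, of the distances to $K$ and to $K^{-y\eta}$. After multiplication by $cy^2\chi_B$, these functions satisfy the conditions of Step 2. Within $B$ they differ on a set of volume at most $Cy\eta^d$.

Taking $y=\omega_B^{1/3}$ and integrating over level sets gives, for every log-concave $0\le\phi\le1$,
$$|(\mu-\gamma)(\chi_B\phi)|\le C\omega_B^{1/3}\gamma(B).\tag{S.11}$$
Summing over $B$ and adding the contribution of $\chi_0$ proves (S.6).

*Step 4: proof of (S.7).* Let $a=\gamma\phi^{1/2}\ge e^{-6}$, $v=\operatorname{var}_\gamma(\phi^{1/2})$ and $o_B=\sup_{2B}|\phi^{1/2}-a|$. Take $x\in2B$ and $0<y\le a$.

If $\phi^{1/2}(x)\le a-y$, log-concavity gives the same inequality on half of the ball of radius $\eta$ about $x$. Suppose instead that $\phi^{1/2}(x)\ge a+y$. Then either $\phi^{1/2}\le a-y/8$ on half of $2B$, or, by taking midpoints with $x$, $\phi^{1/2}\ge a+y/8$ on a fraction $2^{-d-1}$ of $2B$.

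It follows that $o_B^2\gamma(B)\le C\int_{3B}(\phi^{1/2}-a)^2d\gamma$. Bounded overlap gives $\sum_Bo_B^2\gamma(B)\le Cv$.

If $o_B\le a/2$, then $-\log(\phi/a^2)$ is convex and bounded by $Co_B$ on $2B$, so it is $Co_B/\eta$-Lipschitz on $B$. Hence $\nabla^2(a^2-\phi)\succeq-Co_B\eta^{-2}I$ on $B$, and (S.9) applies to $\chi_B(a^2-\phi)/(Co_B)$. On the other balls use (S.11). By Cauchy–Schwarz,
$$|(\mu-\gamma)(\phi-a^2)|\le Cv^{1/2}\Big\{\sum_B\omega_B^2\gamma(B)\Big\}^{1/2}+Cv\max_B\omega_B^{1/3}+r/2.$$
By (S.10) this is at most $\eta v+r$. ∎

### E.3 Induction over the rows

Work on the event of Lemma 3, and fix a nonempty closed convex $K\subset\mathbb R^{kd}$. Define
$$g_k(w)=e^{-\operatorname{dist}(w,K)/\ell}\prod_j1_{B_0}(w_j),\qquad g_{j-1}=\int g_j\,\gamma(dw_j).$$
Let $g$ be $g_j$ as a function of its last argument. Put $\Theta_\pm(x)=\pm x^{1\mp\eta}+\eta x^\eta$. We claim that
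$$\mu\{\Theta_\pm(g)\}\le\Theta_\pm(\gamma g)+2r.\tag{S.12}$$

Assume that $g\not\equiv0$. By (F5), $g$ is log-concave. It vanishes off $B_0$, and $\log g$ is $\ell^{-1}$-Lipschitz on $B_0$. Its maximum $g_*=g(z)\le1$ therefore satisfies $\gamma g\ge c\ell^{d+2}g_*$, whence $(\gamma g)^\eta\ge cg_*^\eta$. Put $Y=g/\gamma g$.

*Case 1: $\gamma(|Y-1|\le\eta)\ge3/4$.* The law of $(1-\eta)G+\eta z$ is within $O(\eta^{1/2})$ of $\gamma$ in total variation. So some $y$ has $Y(y)\ge1-\eta$ and $Y\{(1-\eta)y+\eta z\}\le1+\eta$. Log-concavity gives $Y(z)\le e^3$. Thus (S.7) applies to $\phi=(g/g_*)^t$ for $0<t\le2$.

By Hölder's inequality, $\Psi(s)=(\gamma\phi^{1/s})^s$ is convex. Also $\Psi(1)-\Psi(2)=\operatorname{var}_\gamma(\phi^{1/2})$. Hence (S.7) implies
$$\Psi(1+\eta)-r\le\mu\phi\le\Psi(1-\eta)+r.$$
Take $t=1+\eta$ in the lower bound. Take $t=1-\eta$ and $t=\eta$ in the upper bound, using Jensen's inequality for the latter. This gives (S.12).

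*Case 2: $\gamma(|Y-1|>\eta)>1/4$.* The function $1+\eta(y-1)-y^\eta$ is nonnegative, and exceeds $c\eta^3$ when $|y-1|>\eta$. So $\gamma(g^\eta)\le(\gamma g)^\eta-c\eta^3g_*^\eta$. Jensen's inequality and (S.6) give
$$\mu\{\Theta_\pm(g)\}\le\Theta_\pm(\gamma g)+(2\eta^5-c\eta^4)g_*^\eta,$$
which again proves (S.12).

Iterate (S.12) over the rows. Since $|\Theta_\pm(x)\mp x|\le2\eta$ on $[0,1]$,
$$|\mu^{\otimes k}g_k-\gamma g_k|\le4\eta+2kr.$$
Now $g_k\ge1_K$ on $B_0^k$, and $\gamma g_k\le\gamma(K)+\Gamma\ell$ by (F1). This bounds $\mu^{\otimes k}(K)$ from above. For the lower bound, use $K^{-\sqrt\ell}$ in place of $K$, for which $g_k\le1_K+e^{-1/\sqrt\ell}$; if this set is empty, (F1) alone suffices. We obtain
$$\Delta_{H|D}\le C(\eta+kr+\Gamma\ell^{1/2})\to0.\qquad∎$$

## F Proof of Theorem 2(ii) and (iii) (optimality)

The measure $\mu$ has second moment matrix exactly $I_d$, and $E\|f_a\|^4\le3d^2$. Hence both $\|W\|^2$ and $\|G\|^2$ equal $kd+O_p(k^{1/2})$.

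*Part (ii), $d\le4$.* The entries of $W$ are among the $nd$ coordinates of the $f_a$. By Hoeffding's inequality, $W$ lies in the cube of half-width $\{(2+\tau)\log n\}^{1/2}$ with probability tending to one. For $k\ge n^{1+\tau}$, the normal probability of this cube tends to zero.

*Part (ii), $d\ge5$.* Given $D$, the function
$$T(w)=\|w\|^2-\sum_j\min_a\|w_j-f_a\|^2$$
is a sum of maxima of affine functions, so it is convex. We have $T(W)=\|W\|^2$. A normal row is at distance at least $cn^{-1/d}$ from every $f_a$ with probability at least $1/2$. Hence $T(G)\le\|G\|^2-ckn^{-2/d}$ with probability tending to one, uniformly in $D$. As $kn^{-2/d}\gg k^{1/2}$, a sublevel set of $T$ separates the two laws.

*Part (iii).* Let
$$T(w)=\max_{\mathcal M}\Big\{2\|w\|^2+\sum_{\{j,j'\}\in\mathcal M}(h^2-\|w_j-w_{j'}\|^2)\Big\},$$
where $\mathcal M$ ranges over collections of disjoint pairs. Each function in the maximum is convex, so $T$ is convex. Under the normal law, $0\le E\{T(G)-2\|G\|^2\}\le Ck^2h^{d+2}$.

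The number of rows of $H$ sampled at least twice has mean at least $ck^2/n\to\infty$. Its variance is at most its mean, by negative association of multinomial counts. Hence $T(W)-2\|W\|^2\ge ch^2k^2/n$ with probability tending to one. The hypothesis allows a choice of $h=o(n^{-1/d})$ with $h^2k^2/n\gg k^{1/2}$. A sublevel set of $T$ then separates the laws. ∎

## G Proof of Proposition 3 (Clarkson–Woodruff sketch)

Here $W=\sum\varepsilon_iv_i$, where $v_i=k^{1/2}e_{j(i)}\otimes u_i$ and the $j(i)$ are independent and uniform. Put $b=k\ell$ and $M=\sum v_iv_i^{\mathsf T}-I$. We may assume that $Nb^2$ is small. With $E'$ denoting expectation over an independent copy, define
$$V_1=\sum_iE'(v_i'^{\mathsf T}Mv_i')^2,\qquad V_2=b\|M\|_F^2.$$
Independence gives $EV_1\le\sum_{i,i'}E(v_i'^{\mathsf T}v_{i'})^4\le Nb^2$ and $EV_2\le Nb^2$. By (F3) and Markov's inequality, the event $\mathcal G=\{\|M\|\le1/2,\ V_1\le1,\ V_2\le1/16\}$ has probability at least $1-CNb^2$.

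Fix $M$ in this event. The variable $\operatorname{tr}(MM')$ is a sum of independent centred terms bounded by one, so $E'e^{\operatorname{tr}(MM')}\le e^{V_1}\le1+2V_1$. By (F4),
$$P'(\|MM'\|_F>x)\le2e^{-x^2/(2V_2+bx)}.$$
On $\mathcal G'$ only $x\le N^{1/2}/4$ is relevant, and there $2V_2+bx\le1/4$. Integrating gives $E'(1_{\mathcal G'}e^{2\|MM'\|_F^2})\le1+C(V_2+b^2)$.

Apply (S.1) and the inequality $e^{x/2+y}\le(e^x+e^{2y})/2$. The mixture of the laws $N(0,I+M)$, conditioned on $\mathcal G$, then has $\chi^2$ divergence at most $CNb^2$ from $\gamma$. On $\mathcal G$, Lemma 1 with bound $2b$ compares $W$ conditionally with $N(0,I+M)$. Adding the errors proves the first assertion.

For the second, take the convex function $T(w)=\sum_{j,l}w_{jl}^4$. For $k\ge3$,
$$ET(W)-ET(G)=k(k-3)\sum_{i,l}U_{il}^4\ge k(k-3)d/n.$$
As $k\ell=O(1)$, the entries of $W$ have bounded sixth moments, also after one observation is deleted. Deleting observation $i$ therefore changes $T(W)$ by $O(k\|u_i\|^2)$ in mean square. The Efron–Stein inequality gives $\operatorname{var}T(W)=O(k)$, and $\operatorname{var}T(G)=O(k)$ as well. Since $k^2/n\gg k^{1/2}$, a sublevel set of $T$ separates the laws. ∎
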